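\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{hypothesis}{Hypothesis}
\renewcommand{\thehypothesis}{H\arabic{hypothesis}}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bP}{\overline{\mathbb P}}
\newcommand{\ba}{\overline a}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Vc}{\mathcal V}
\newcommand{\Wc}{\mathcal W}
\newcommand{\SI}{\mathcal S^{\mathcal I}}
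\newcommand{\ee}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Tr}{Tr}

\title{Entropic Semi-Martingale Optimal Transport:\\ Convergence by Gaussian Replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benamou, Chazareix, Hoffmann, Loeper and Vialard approximate Semi-Martingale Optimal Transport by entropic problems in discrete time. Their main theorem states that the discrete values converge to the value of a continuous problem regularised by the specific relative entropy. We give a short proof in which one lemma yields both inequalities. The lemma replaces a competitor of either problem by a chain with conditionally Gaussian steps, the same initial law, and nearly the same terminal law and cost. It follows from Taylor's formula and the fact that Markov kernels contract total variation. No compactness, heat kernel estimate or diffusion limit theorem is used, and the proof gives error bounds. We also make explicit a normalisation and two conditions without which the printed statement fails.
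\end{abstract}

\noindent\textbf{Keywords:} Semi-Martingale Optimal Transport, Entropic Penalisation, Specific Relative Entropy, Lindeberg Method, Randomised Markov Controls

{\small
\subsection*{Notations}

The path space is $\Omega=C([0,1];\R^d)$, with canonical process $X$ and filtration $(\Fc_t)$. The marginal at time $t$ of a law $\P$ on $\Omega$ is $\P_t$.

The time step is $h=1/N$ and $t_i=ih$. Sums over $i$ run from $0$ to $N-1$. A law $\P^h$ on $(\R^d)^{N+1}$ has coordinates $X_i$, increments $\Delta X_i=X_{i+1}-X_i$ and marginals $\P^h_i$. Its \emph{Markov version} is the Markov chain in which each pair $(X_i,X_{i+1})$ has the same law as under $\P^h$.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $x^{\otimes2}=xx^\top$, and $\|\cdot\|_q$ for the $L^q$ norm. The letter $Z$ denotes a standard Gaussian vector of $\R^d$. The set of laws with a finite moment of order $q$ is $\Pc_q(\R^d)$. The Wasserstein distance $\Wc_q(\mu,\nu)$ is the infimum of $\|U-V\|_q$ over $U\sim\mu$, $V\sim\nu$; a random variable used as its argument stands for its law. We set $\|\mu-\nu\|_\TV=\sup_{|f|\le1}\int f\,d(\mu-\nu)$. The relative entropy $\Hc(\mu|\nu)$ is $\int\log(d\mu/d\nu)\,d\mu$ if $\mu\ll\nu$, and $+\infty$ otherwise.

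Constants $C$ may change from line to line. They depend on the data of the problem, but neither on $h$ nor on the competitor.
}

\tableofcontents

\section{Introduction}

Semi-Martingale Optimal Transport (SMOT) \cite{TT} moves one distribution towards another by controlling the drift and the diffusion matrix of a process. Relative entropy on path space cannot regularise this problem, because a change of diffusion matrix makes it infinite. On a time grid of step $h$ the entropy can be finite, of order $1/h$. The leading coefficient is Gantert's specific relative entropy \cite{Gantert}.

Benamou, Chazareix, Hoffmann, Loeper and Vialard \cite{BCHLV} use this fact to build discrete problems that a Sinkhorn algorithm can solve. Their main result \cite[Theorem 4]{BCHLV} is the convergence of the discrete values as $h\searrow0$. In their proof, competitors are rescaled, extended in time and mollified. The upper bound then rests on small-time heat kernel expansions and Aronson's estimates. The lower bound rests on tightness and a time-inhomogeneous version of the Stroock--Varadhan limit theorem.

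We replace all of this by one construction. A chain with conditionally Gaussian steps is essentially a competitor for both problems: Brownian interpolation makes it a continuous semimartingale, and its entropy is bounded by an explicit formula. Lemma \ref{replace} turns any competitor into such a chain. We blur the state of the competitor with a small independent Gaussian, and record the conditional law of its coefficients given the blurred state. The new chain draws its coefficients from this law. Each step creates a small error in total variation, which later steps cannot amplify. Thus no regularity of the coefficients is needed.

The result is Theorem \ref{main} in Section \ref{formulation}. It includes an error bound of order $h^{1/14}$ when the optimal initial law has finite entropy. Three points of the printed statement need repair: a factor $\frac12$, the meaning of a soft marginal constraint, and the support of the initial law. They are explained in Remark \ref{repairs}, and Appendix \ref{counter} shows that the statement is false if any one of them is ignored. The steps of the proof are in Section \ref{convergence}, and the auxiliary results are proved in Appendices \ref{A1}--\ref{A3}.

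The ingredients have earlier sources. Exchanging increments for Gaussian ones with the same two moments is Lindeberg's method \cite{Lindeberg}. Drawing a control from its conditional law given the state is due to Derman and Strauch \cite{DS}; see \cite{Gyongy,BS} for continuous time. Blurring the state is a randomised form of the mollification of moments used in \cite{Trevisan,BCHLV}, and is akin to Krylov's mollification argument for Bellman equations \cite{Krylov}. The lower bound on the entropy is Gantert's Gaussian comparison, as presented in \cite[Theorem 2.4]{BB}. The contribution here is Lemma \ref{replace} and its use in both directions.

Related discretisations of controlled diffusions are treated by weak convergence in \cite{KD,DNS}. Dolinsky \cite{Dolinsky} and Tan \cite{Tan} obtain rates from strong invariance principles. In his setting Tan reaches the better exponent $1/8$, and the corrected covariance $a-hb^{\otimes2}$ used below also appears there. More recently, \cite{BDRZ} derives specific entropies from Poisson approximations, and \cite{BBV} proves by compactness the convergence of a martingale scheme with a fourth-moment cost. These works concern other approximation schemes. We know of no earlier proof of the theorem besides that of \cite{BCHLV}.

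\section{Background}

\subsection{Semi-Martingale OT (SMOT)}

Let $\Pc^1$ be the set of laws $\P$ on $\Omega$ under which $X_t-X_0-\int_0^tb^\P_s\,ds$ is a martingale with quadratic variation $\int_0^ta_s^\P\,ds$, for some adapted and $\P\otimes dt$-integrable process $u^\P=(b^\P,a^\P)$. We call $u^\P$ the characteristics of $\P$.

The data are two laws $\rho_0,\rho_1$, a marginal penalty $\Dc$ with values in $(-\infty,+\infty]$, and a running cost $F(b,a)$. For $j=0,1$, let $\Cc_j=\{\mu:\Dc(\mu,\rho_j)<\infty\}$. The first three hypotheses are those of \cite{BCHLV}.

\begin{hypothesis}\label{H1}
For $j=0,1$, the domain $\Cc_j$ is a convex subset of $\Pc_4(\R^d)$, on which $\Dc(\cdot,\rho_j)$ is strictly convex and $\Wc_2$-Lipschitz.
\end{hypothesis}

\begin{hypothesis}\label{H2}
For some positive $B,\lambda,\Lambda$, the cost $F$ equals a function $G$ on
\[
K=\{(b,a):\ |b|\le B,\ \lambda\Id\le a\le\Lambda\Id\},
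\]
and is $+\infty$ outside $K$.
\end{hypothesis}

\begin{hypothesis}\label{H3}
On $K$, the function $G$ is Lipschitz and strictly convex.
\end{hypothesis}

Strictness of the convexity will play no role. The convergence theorem is meant for \emph{soft} marginal constraints \cite[Section 2.2]{BCHLV}. That term is not defined there, and we give it the following meaning.

\begin{hypothesis}[Soft constraints]\label{H4}
For $j=0,1$ and each $\mu_*\in\Cc_j$, there is $r>0$ such that $\Cc_j$ contains the closed $\Wc_4$-ball of radius $r$ around $\frac12(\mu+\mu_*)$, for every $\mu\in\Cc_j$.
\end{hypothesis}

\begin{example}
Hypothesis \ref{H4} holds if $\Dc(\cdot,\rho_j)$ is finite on all of $\Pc_4(\R^d)$. It also holds for the domains $\{m_4<R\}$ of \cite[Example 1]{BCHLV}, where $m_4(\mu)=\int|x|^4d\mu$. Indeed $m_4^{1/4}$ is $1$-Lipschitz for $\Wc_4$, so any $r<R^{1/4}-\big(\frac12(R+m_4(\mu_*))\big)^{1/4}$ will do.
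\end{example}

\subsection{Time discretisation and specific relative entropy}

Fix a positive definite matrix $\ba$. The reference chain $\bP^h$ has initial law $\rho_0$ and transitions $\Nc(x,h\ba)$. The integrand of the specific relative entropy is the convex function
\[
\SI(a|\ba)=\Tr(\ba^{-1}a)-d-\log\frac{\det a}{\det\ba}.
\]
The coefficients $u_i^h=(b_i^h,a_i^h)$ of a discrete law $\P^h$ are
\[
b_i^h(x)=\tfrac1h\,\E_{\P^h}[\Delta X_i\,|\,X_i=x],\qquad
a_i^h(x)=\tfrac1h\,\E_{\P^h}[(\Delta X_i)^{\otimes2}\,|\,X_i=x].
\]
From now on $hB^2\le\lambda/2$, so that $a-hb^{\otimes2}$ is positive definite for $(b,a)\in K$. We need two elementary facts about entropy.

\begin{proposition}[Entropy bounds]\label{entropy}\leavevmode
\begin{itemize}
\item[i)] If $u_i^h(X_i)\in K$ holds $\P^h$-a.s.\ for all $i$, then
\[
\Hc(\P^h|\bP^h)\ge\tfrac12\sum_i\E_{\P^h}\,\SI(a_i^h(X_i)|\ba).
\]
\item[ii)] If $(b,a)\in K$, then
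\[
\Hc\big(\Nc(hb,ha-h^2b^{\otimes2})\,\big|\,\Nc(0,h\ba)\big)\le\tfrac12\SI(a|\ba)+hB^2/\lambda .
\]
\end{itemize}
\end{proposition}
\begin{proof}
Appendix \ref{A1}.
\end{proof}

\section{Entropic Semi-Martingale Optimal Transport}

\subsection{Formulation and main result}\label{formulation}

Set $L(b,a)=F(b,a)+\frac12\SI(a|\ba)$. This function is convex and bounded on $K$, and infinite elsewhere. The continuous and discrete running costs are
\[
\Ac(\P)=\E_\P\int_0^1L(u^\P_t)\,dt,\qquad
\Ac^h(\P^h)=h\sum_i\E_{\P^h}F(u_i^h(X_i))+h\,\Hc(\P^h|\bP^h).
\]
The continuous problem is
\begin{equation}\label{V0}\tag{$\Vc^0$}
\inf_{\P\in\Pc^1}\Ic^0(\P),\qquad \Ic^0(\P)=\Ac(\P)+\Dc(\P_0,\rho_0)+\Dc(\P_1,\rho_1).
\end{equation}
The discrete problem is
\begin{equation}\label{Vh}\tag{$\Vc^h$}
v^h=\inf_{\P^h}\Ic^h(\P^h),\qquad \Ic^h(\P^h)=\Ac^h(\P^h)+\Dc(\P^h_0,\rho_0)+\Dc(\P^h_N,\rho_1),
\end{equation}
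where $\P^h$ ranges over the laws on $(\R^d)^{N+1}$ that satisfy the ``kurtosis'' constraint
\begin{equation}\label{kurt}
h\sum_i\E_{\P^h}\big|\Delta X_i/\sqrt h\big|^p\le M .
\end{equation}
Here $p>4$ is fixed; it is written $4+2\alpha$ in \cite{BCHLV}. As in that paper, $M$ is taken large enough. It suffices that
\[
M\ge M_0:=\big(B+\sqrt\Lambda\,\|Z\|_p\big)^p .
\]
We say that $\P$ \emph{starts in $\supp\rho_0$} if $\P_0(\supp\rho_0)=1$. This is no restriction when $\rho_0$ has full support. Let
\[
v=\inf\{\Ic^0(\P):\ \P\in\Pc^1\text{ starts in }\supp\rho_0\}.
\]

\begin{theorem}\label{main}
Let $\rho_0,\rho_1\in\Pc_2(\R^d)$. Assume \ref{H1}--\ref{H4} and $M\ge M_0$.
\begin{itemize}
\item[i)] If $v$ is finite, then $v^h\to v$ as $h\searrow0$.
\item[ii)] In particular, let $\P^0$ be a minimizer of \eqref{V0}, of finite cost, that starts in $\supp\rho_0$, and let $\P^h$ be minimizers of \eqref{Vh}. Then
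\[
\lim_{h\searrow0}\Ic^h(\P^h)=\Ic^0(\P^0).
\]
Moreover, for all small $h$,
\[
-Ch^{1/14}\le\Ic^h(\P^h)-\Ic^0(\P^0)\le Ch^{1/14}+h\,\Hc(\P^0_0|\rho_0).
\]
\end{itemize}
\end{theorem}
\begin{proof}
Section \ref{convergence}.
\end{proof}

\begin{remark}\label{repairs}
The limit in ii) is \cite[Theorem 4]{BCHLV}, with three points made explicit.
\begin{itemize}
\item[a)] The factor $\frac12$ in $L$ is present in formulas (6) and (10) of \cite{BCHLV}, but is missing from the definition (11) of $\Ic^0$.
\item[b)] Hypothesis \ref{H1} alone allows hard constraints. The proof in \cite{BCHLV} treats $\Dc$ as finite at perturbed marginals, and \ref{H4} serves only to ensure this.
\item[c)] Finite discrete entropy forces $\P_0^h\ll\rho_0$. The proof in \cite{BCHLV} neglects the term $h\Hc(\P_0|\rho_0)$ for an initial law convolved with a Gaussian. That term can be finite only if $\rho_0$ has full support. Part i) identifies the limit for any support.
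\end{itemize}
Appendix \ref{counter} gives a counterexample to the printed statement for each point.
\end{remark}

\begin{remark}
In \cite{BCHLV} the characteristics are defined as adapted processes, and later written as functions of $(t,X_t)$. The two readings give the same infimum. This follows from Jensen's inequality and the mimicking theorem \cite{Gyongy,BS}: a law with bounded characteristics $u_t$ has the same time marginals as a law whose characteristics are the function $(t,x)\mapsto\E[u_t|X_t=x]$. We do not use this fact below. Likewise, the proof is unchanged if \eqref{Vh} is restricted to Markov chains.
\end{remark}

\subsection{Convergence of the time discretisation}\label{convergence}

For $\kappa\in\{0,1\}$, $u=(b,a)\in K$ and $w\in\R^d$, put
\[
g_\kappa(u,w)=hb+(a-\kappa hb^{\otimes2})^{1/2}w .
\]
When $w\sim\Nc(0,h\Id)$, the variable $g=g_\kappa(u,w)$ satisfies
\begin{equation}\label{gmom}
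\E g=hb,\qquad \E g^{\otimes2}=ha+(1-\kappa)h^2b^{\otimes2},\qquad \E|g/\sqrt h|^p\le M_0 .
\end{equation}
A \emph{Gaussian chain of type $\kappa$} is a sequence
\begin{equation}\label{chain}
Y_{i+1}=Y_i+g_\kappa(\hat u_i,\Delta W_i),\qquad \Delta W_i=W_{t_{i+1}}-W_{t_i}.
\end{equation}
Here $W$ is a Brownian motion in some filtration, $Y_0$ is measurable at time $0$, and $\hat u_i=(\hat b_i,\hat a_i)\in K$ is measurable at time $t_i$. Steps of type $0$ have conditional covariance $h\hat a_i$, which suits \eqref{V0}. Steps of type $1$ have conditional second moment $h\hat a_i$, which suits \eqref{Vh}.

We use two lemmas. The first is the core of the proof. Throughout,
\[
\ee=h^{1/14}.
\]

\begin{lemma}[Gaussian replacement]\label{replace}
Let $X_i\in\R^d$ and $u_i=(b_i,a_i)\in K$ be adapted to a filtration $(\Gc_i)_{0\le i\le N}$, and assume
\begin{equation}\label{consistent}
\begin{gathered}
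\E[\Delta X_i|\Gc_i]=hb_i,\qquad
\big|\E[(\Delta X_i)^{\otimes2}|\Gc_i]-ha_i\big|\le C_0h^{3/2},\\
h\sum_i\E\big|\Delta X_i/\sqrt h\big|^p\le C_0 .
\end{gathered}
\end{equation}
For each $\kappa\in\{0,1\}$ there is, on an extension of the probability space, a Gaussian chain of type $\kappa$ such that $Y_0=X_0$ and
\begin{equation}\label{close}
\max_i|\E L(\hat u_i)-\E L(u_i)|\le C\ee,\qquad
\Wc_2(Y_N,X_N)\le C\ee,\qquad
\Wc_4(Y_N,X_N)\le C\ee^{1-4/p}.
\end{equation}
The constant $C$ depends only on $C_0,d,p,B,\Lambda$ and $\sup_K|L|$.
\end{lemma}
\begin{proof}
Appendix \ref{A2}.
\end{proof}

The second is the standard fact that auxiliary randomness can be forgotten.

\begin{lemma}[Projection]\label{project}
Let $Y$ be a continuous semimartingale with $K$-valued characteristics $(u_t)$ in some filtration. Then its law $\Q$ belongs to $\Pc^1$, and $\Ac(\Q)\le\E\int_0^1L(u_t)\,dt$. In particular, the set $\{\Ac<\infty\}$ is convex and $\Ac$ is convex on it.
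\end{lemma}
\begin{proof}
Appendix \ref{A3}.
\end{proof}

\noindent\textbf{Main steps of the proof:} Steps 1 to 3 bound $v^h$ from above. Steps 4 and 5 bound it from below.

\medskip\noindent\textbf{* Step 0:}
Fix $\P\in\Pc^1$ of finite cost that starts in $\supp\rho_0$. Let $r>0$ be a radius given by \ref{H4} for both $\P_0\in\Cc_0$ and $\P_1\in\Cc_1$. We shall apply Lemma \ref{replace} twice, with $C_0$ depending only on the data. Take $h$ so small that the $\Wc_4$ bound in \eqref{close} is at most $r/2$ in both cases.

\medskip\noindent\textbf{* Step 1:}
We give the initial law finite entropy. If $\Hc(\P_0|\rho_0)<\infty$, set $\eta=0$ and $X_0'=X_0$. Otherwise let $0<\eta<r/4$. Since $X_0\in L^4$, there is a Borel map $\phi$ with finitely many values, all in $\supp\rho_0$, such that $\|\phi(X_0)-X_0\|_4\le\eta$. Using a random variable $\vartheta$ independent of $X$, draw $X_0'$ from $\rho_0$ conditioned on the ball of radius $\eta$ around $\phi(X_0)$. Its law has a bounded density with respect to $\rho_0$.

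In both cases the law $\nu$ of $X_0'$ does not depend on $h$, and
\[
\Hc(\nu|\rho_0)<\infty,\qquad\|X_0'-X_0\|_4\le2\eta .
\]

\medskip\noindent\textbf{* Step 2:}
We build a discrete competitor. Set
\[
X_i'=X_0'+X_{t_i}-X_0,\qquad \Gc_i=\Fc_{t_i}\vee\sigma(\vartheta),\qquad
u_i=\frac1h\,\E\Big[\int_{t_i}^{t_{i+1}}u_t^\P\,dt\,\Big|\,\Gc_i\Big].
\]
By convexity, $u_i\in K$ and $h\sum_i\E L(u_i)\le\Ac(\P)$. The increment $\Delta X_i'$ is the sum of a drift term, of norm at most $Bh$, and a martingale increment $m_i$. We have $\E[m_i^{\otimes2}|\Gc_i]=ha_i$, and $\E|m_i|^p\le Ch^{p/2}$ by the Burkholder--Davis--Gundy inequality. Hence \eqref{consistent} holds for $X'$, the error in the second moment being at most $B^2h^2+2Bh\sqrt{d\Lambda h}$.

Let $Y$ be the chain of type $1$ given by Lemma \ref{replace}, and let $\Q^h$ be the Markov version of its law. Given $Y_i$, the increment $\Delta Y_i$ is a mixture of the Gaussians $\Nc(h\hat b_i,h\hat a_i-h^2\hat b_i^{\otimes2})$. By \eqref{gmom}, $\Q^h$ satisfies \eqref{kurt}, and its coefficients are $\E[\hat u_i|Y_i=\cdot\,]\in K$. The chain rule for entropy, its convexity and Proposition \ref{entropy} ii) give
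\[
\Hc(\Q^h|\bP^h)\le\Hc(\nu|\rho_0)+\tfrac12\sum_i\E\,\SI(\hat a_i|\ba)+B^2/\lambda .
\]
With Jensen's inequality for $F$ and \eqref{close}, we obtain
\[
\Ac^h(\Q^h)\le h\sum_i\E L(\hat u_i)+Ch+h\Hc(\nu|\rho_0)\le\Ac(\P)+C\ee+h\Hc(\nu|\rho_0).
\]

\medskip\noindent\textbf{* Step 3:}
The marginals $\Q_0^h$ and $\Q_N^h$ are within $2\eta+r/2\le r$ of $\P_0$ and $\P_1$ in $\Wc_4$. By \ref{H4} with $\mu=\mu_*$, they belong to $\Cc_0$ and $\Cc_1$. The corresponding $\Wc_2$ distances are at most $2\eta+C\ee$, so \ref{H1} yields
\begin{equation}\label{upper}
v^h\le\Ic^h(\Q^h)\le\Ic^0(\P)+C(\eta+\ee)+h\Hc(\nu|\rho_0).
\end{equation}

\medskip\noindent\textbf{* Step 4:}
We build a continuous competitor. Let $\P^h$ be any law of finite cost that satisfies \eqref{kurt}. Let $(X_i)$ be its Markov version, with its natural filtration, and set $u_i=u_i^h(X_i)\in K$. Then \eqref{consistent} holds with $C_0=M$. Proposition \ref{entropy} i) gives $h\sum_i\E L(u_i)\le\Ac^h(\P^h)$.

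Let $Y$ be the chain of type $0$ given by Lemma \ref{replace}. Interpolate it by
\[
Y(t)=Y_i+(t-t_i)\hat b_i+\hat a_i^{1/2}(W_t-W_{t_i}),\qquad t_i\le t\le t_{i+1}.
\]
This process has characteristics $\hat u_i$ on $(t_i,t_{i+1}]$. By Lemma \ref{project} and \eqref{close}, its law $\Q\in\Pc^1$ satisfies
\[
\Q_0=\P_0^h,\qquad\Wc_2(\Q_1,\P^h_N)\le C\ee,\qquad\Wc_4(\Q_1,\P^h_N)\le r,\qquad\Ac(\Q)\le\Ac^h(\P^h)+C\ee .
\]

\medskip\noindent\textbf{* Step 5:}
The marginal $\Q_1$ may lie outside $\Cc_1$, so we pass to $\widetilde\Q=\frac12(\Q+\P)$. This law starts in $\supp\rho_0$, because $\P_0^h\ll\rho_0$. Its initial marginal is $\frac12(\P_0^h+\P_0)\in\Cc_0$. For $q=2,4$,
\[
\Wc_q\big(\widetilde\Q_1,\tfrac12(\P_N^h+\P_1)\big)\le\Wc_q(\Q_1,\P_N^h),
\]
so $\widetilde\Q_1\in\Cc_1$ by \ref{H4}. The Lipschitz bound in \ref{H1} and the convexity of $\Dc$ and $\Ac$ give
\[
v\le\Ic^0(\widetilde\Q)\le\tfrac12\Ic^h(\P^h)+\tfrac12\Ic^0(\P)+C\ee .
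\]
Taking the infimum over $\P^h$, we find
\begin{equation}\label{lower}
v^h\ge2v-\Ic^0(\P)-C\ee .
\end{equation}

\medskip\noindent\textbf{* Last Step:}
In \eqref{upper} and \eqref{lower}, let $h\to0$ and then $\eta\to0$. This gives
\[
2v-\Ic^0(\P)\le\liminf_{h\searrow0}v^h\le\limsup_{h\searrow0}v^h\le\Ic^0(\P).
\]
Letting $\Ic^0(\P)$ decrease to $v$ proves i). In ii) we have $v=\Ic^0(\P^0)$ and $v^h=\Ic^h(\P^h)$, so the limit follows from i). The error bounds are \eqref{lower} and \eqref{upper} for $\P=\P^0$, with $\eta=0$ and $\nu=\P_0^0$ when $\Hc(\P_0^0|\rho_0)$ is finite. \qed

\begin{remark}
The penalty of \cite[Example 1]{BCHLV} equals $\Wc_2$ on $\{m_4<R\}$. It need not be convex under mixtures, but the limits in Theorem \ref{main} hold for it too. Convexity of $\Dc$ was used only in Step 5. There, take $\widetilde\Q=(1-\theta)\Q+\theta\P$ with $0<\theta<1$. Then $m_4(\widetilde\Q_0)<R$, and for small $h$
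\[
m_4(\widetilde\Q_1)\le(1-\theta)\big(R^{1/4}+C\ee^{1-4/p}\big)^4+\theta\,m_4(\P_1)<R .
\]
The domain is $\Wc_2$-bounded, so the end marginals of $\widetilde\Q$ are within $C(\sqrt\theta+\ee)$ of those of $\P^h$ in $\Wc_2$. As $L$ is bounded on $K$, we get $v\le v^h+C(\sqrt\theta+\ee)$. Now let $h\to0$ and then $\theta\to0$.
\end{remark}

\section{Appendix}

\subsection{Proof of Proposition \ref{entropy} [Entropy bounds]}\label{A1}

i) We may assume that $u_i^h\in K$ everywhere. Let $\mathbb G^h$ be the chain with initial law $\rho_0$ and transitions $\Nc(x,ha_i^h(x))$. It is equivalent to $\bP^h$ and, with $a_i=a_i^h(X_i)$,
\[
\log\frac{d\mathbb G^h}{d\bP^h}=\frac12\sum_i\Big(\frac1h\,\Delta X_i^\top(\ba^{-1}-a_i^{-1})\Delta X_i-\log\frac{\det a_i}{\det\ba}\Big).
\]
This function is $\P^h$-integrable. Conditioning the $i$-th term on $X_i$ shows that its mean is $\frac12\sum_i\E_{\P^h}\SI(a_i|\ba)$. Since $\Hc(\P^h|\bP^h)$ is the sum of this mean and $\Hc(\P^h|\mathbb G^h)\ge0$, the claim follows.

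\smallskip\noindent
ii) Put $s=hb^\top a^{-1}b$, so that $0\le s\le hB^2/\lambda\le\frac12$ and $\det(a-hb^{\otimes2})=(1-s)\det a$. The relative entropy of the two Gaussians is
\[
\frac12\Big(\Tr(\ba^{-1}a)-d-\log\frac{\det(a-hb^{\otimes2})}{\det\ba}\Big)=\tfrac12\SI(a|\ba)-\tfrac12\log(1-s),
\]
and $-\frac12\log(1-s)\le s$. \qed

\subsection{Proof of Lemma \ref{replace} [Gaussian replacement]}\label{A2}

\noindent\textbf{Construction.}
Add to the probability space a standard Gaussian vector $Z$, a Brownian motion $W$ and uniform variables $\vartheta_0,\dots,\vartheta_{N-1}$, independent of each other and of $\Gc_N$. Define the blurred state
\[
U_i=(X_0,\,X_i+\ee Z).
\]
We keep $X_0$ in the state so that the constants do not depend on its moments. Let $\mu_i$ be the law of $U_i$, and let $\pi_i(z,\cdot)$ be a regular conditional law on $K$ of $u_i$ given $U_i=z$.

Start from $Y_0=X_0$. At step $i$, set
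\[
\hat U_i=(X_0,\,Y_i+\ee Z),
\]
use $\vartheta_i$ to draw $\hat u_i$ from $\pi_i(\hat U_i,\cdot)$, and define $Y_{i+1}$ by \eqref{chain}. This is a Gaussian chain in the filtration of $W$ enlarged at time $0$ by $X_0$, $Z$ and the $\vartheta_i$. Let $\hat\mu_i$ be the law of $\hat U_i$.

Let $T_i$ be the Markov kernel that moves $z$ to $z+(0,g_\kappa(u,w))$, where $u\sim\pi_i(z,\cdot)$ and $w\sim\Nc(0,h\Id)$ are independent. Then $\hat\mu_0=\mu_0$ and $\hat\mu_{i+1}=\hat\mu_iT_i$. By the definition of $\pi_i$,
\begin{equation}\label{key}
\mu_iT_i\ \text{ is the law of }\ (X_0,\,X_i+\Gamma_i+\ee Z),\qquad\text{where }\Gamma_i=g_\kappa(u_i,\Delta W_i).
\end{equation}

\medskip\noindent\textbf{One step.}
Let $f$ be Borel with $|f|\le1$, and put $f_\ee(x_0,x)=\E f(x_0,x+\ee Z)$. Differentiating the Gaussian density gives $|\nabla_x^kf_\ee|\le C\ee^{-k}$ for $k\le3$. Since $Z$ is independent of $(X,\Gamma_i)$, \eqref{key} yields
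\[
\int f\,d(\mu_{i+1}-\mu_iT_i)=\E\big[f_\ee(X_0,X_i+\Delta X_i)-f_\ee(X_0,X_i+\Gamma_i)\big].
\]
Expand both terms to second order at $X_i$ and condition on $\Gc_i$. By \eqref{gmom} and \eqref{consistent}, the conditional means of $\Delta X_i$ and $\Gamma_i$ agree, and their conditional second moments differ by at most $Ch^{3/2}$. Therefore
\[
\|\mu_{i+1}-\mu_iT_i\|_\TV\le C\ee^{-2}h^{3/2}+C\ee^{-3}\,\E\big(|\Delta X_i|^3+|\Gamma_i|^3\big).
\]

\medskip\noindent\textbf{Summing the errors.}
Markov kernels contract total variation, so
\[
\|\hat\mu_{i+1}-\mu_{i+1}\|_\TV\le\|\hat\mu_i-\mu_i\|_\TV+\|\mu_iT_i-\mu_{i+1}\|_\TV .
\]
By H\"older's inequality, the moment bounds in \eqref{gmom} and \eqref{consistent} give $\sum_i\E(|\Delta X_i|^3+|\Gamma_i|^3)\le C\sqrt h$. Since $\sqrt h=\ee^7$,
\begin{equation}\label{tv}
\max_{0\le i\le N}\|\hat\mu_i-\mu_i\|_\TV\le C\ee^{-3}\sqrt h=C\ee^4 .
\end{equation}

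\medskip\noindent\textbf{Cost.}
The function $\ell_i(z)=\int L(u)\,\pi_i(z,du)$ is bounded by $\sup_K|L|$, and
\[
\E L(\hat u_i)-\E L(u_i)=\int\ell_i\,d(\hat\mu_i-\mu_i).
\]
The first bound in \eqref{close} thus follows from \eqref{tv}.

\medskip\noindent\textbf{Terminal law.}
For the martingale differences $m_i=\Delta X_i-hb_i$, the inequalities of Burkholder and H\"older give
\[
\E\Big|\sum_im_i\Big|^p\le C\,\E\Big(\sum_i|m_i|^2\Big)^{p/2}\le Ch\sum_i\E\big|m_i/\sqrt h\big|^p\le C .
\]
Hence $\|X_N-X_0\|_p\le C$. In the same way, $\|Y_N-Y_0\|_p\le C$.

Remove from $\mu_N$ and $\hat\mu_N$ their common part $\mu_N\wedge\hat\mu_N$. The two remainders have the same first marginal, and by \eqref{tv} their mass is at most $C\ee^4$. Glue them along this marginal, and couple the common part with itself identically. We obtain random variables $(\xi,V,\hat V)$ such that $(\xi,V)\sim\mu_N$, $(\xi,\hat V)\sim\hat\mu_N$, and $V\ne\hat V$ with probability at most $C\ee^4$. Moreover
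\[
\|V-\hat V\|_p\le\|V-\xi\|_p+\|\hat V-\xi\|_p=\|X_N-X_0+\ee Z\|_p+\|Y_N-Y_0+\ee Z\|_p\le C .
\]
For $q=2,4$, H\"older's inequality on the event $\{V\ne\hat V\}$ now gives
\[
\Wc_q(X_N,Y_N)\le2\ee\|Z\|_q+\|V-\hat V\|_q\le C\ee+C\ee^{4/q-4/p}.
\]
Since $p>4$, these are the last two bounds in \eqref{close}. \qed

\subsection{Proof of Lemma \ref{project} [Projection]}\label{A3}

Let $(\Fc^Y_t)$ be the filtration of $Y$, and let $\tilde u_t=(\tilde b_t,\tilde a_t)$ be a progressively measurable version of $\E[u_t|\Fc_t^Y]$. For $s<t$, the tower property gives
\[
\E[Y_t-Y_s|\Fc_s^Y]=\E\Big[\int_s^tb_\tau\,d\tau\,\Big|\,\Fc_s^Y\Big]=\E\Big[\int_s^t\tilde b_\tau\,d\tau\,\Big|\,\Fc_s^Y\Big].
\]
So $Y$ has drift $\tilde b$ in its own filtration. Its quadratic variation $\int_0^ta_s\,ds$ is a limit of sums of squared increments of $Y$. It is therefore the same in both filtrations and is $\Fc^Y$-adapted, so that $a=\tilde a$ almost everywhere. Thus $\Q\in\Pc^1$ has characteristics $\tilde u\in K$, and Jensen's inequality gives the bound on $\Ac(\Q)$.

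For convexity, take two independent processes with given laws, select one of them with a coin tossed at time $0$, and apply the bound to the selected process. \qed

\subsection{Counterexamples for Remark \ref{repairs}}\label{counter}

These examples are not used in the proof. All three have $d=1$ and satisfy \ref{H1}--\ref{H3}. Write $\varphi_\mu$ for the characteristic function of $\mu$, and set
\[
\Dc_*(\mu,\rho)=\E|\varphi_\mu(Z)-\varphi_\rho(Z)|^2\quad\text{if }\mu\in\Pc_4(\R),\qquad+\infty\quad\text{otherwise}.
\]
This penalty is strictly convex in $\mu$ and vanishes only at $\mu=\rho$. It is $\Wc_2$-Lipschitz, because $|\varphi_\mu(z)-\varphi_\nu(z)|\le|z|\,\Wc_2(\mu,\nu)$. So it satisfies \ref{H1} and \ref{H4}.

\medskip\noindent\textbf{a) The factor $\frac12$.}
Take $\Dc=\Dc_*$, $\ba<\lambda$, $G=b^2+(a-\lambda)^2$, $\rho_0=\Nc(0,1)$ and $\rho_1=\Nc(0,1+\lambda)$. On $[\lambda,\Lambda]$, the function $\SI(\cdot|\ba)$ is smallest at $\lambda$. Hence Brownian motion with variance $\lambda$, started from $\rho_0$, minimizes \eqref{V0}. By Proposition \ref{entropy} i), its restriction to the grid minimizes \eqref{Vh}. Thus $v^h=\frac12\SI(\lambda|\ba)>0$. Without the factor $\frac12$ in $L$, the continuous value would be twice this number.

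\medskip\noindent\textbf{b) Hard constraints.}
Let $\Dc(\mu,\rho)=0$ if $\mu=\rho\in\Pc_4(\R)$, and $+\infty$ otherwise. Take any $G$ satisfying \ref{H3}, $\rho_0=\Nc(0,1)$ and $\rho_1=\Nc(B,1+\Lambda)$. The only continuous competitor of finite cost has $b=B$ and $a=\Lambda$, and it is therefore a minimizer.

For a discrete competitor of finite cost, the means of $\rho_0$ and $\rho_1$ force $b_i^h=B$. In its Markov version, the variables $X_0$ and $\Delta X_i-hB$ are then pairwise orthogonal. So the variance of $X_N$ is at most $1+\Lambda-hB^2$, which contradicts $X_N\sim\rho_1$. Hence $v^h=+\infty$ for every $h$.

\medskip\noindent\textbf{c) The support of $\rho_0$.}
Take $\Dc(\mu,\rho)=\Dc_*(\mu,\rho*\Nc(0,1))$, $\ba\in[\lambda,\Lambda]$ and $G=b^2+(a-\ba)^2$. Let $\rho_0$ be uniform on $[0,1]$ and $\rho_1=\rho_0*\Nc(0,\ba)$. Brownian motion with variance $\ba$, started from $\rho_0*\Nc(0,1)$, minimizes \eqref{V0} with cost $0$.

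Every discrete competitor of finite cost starts in $[0,1]$. The function $\Dc(\cdot,\rho_0)$ is continuous and positive on the compact set of laws on $[0,1]$. Its minimum there is a positive lower bound for all $v^h$.

\end{document}
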